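# How many bad observations can a Polya tree posterior for a location parameter withstand?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the posterior distribution of a centre of symmetry when $k_n$ arbitrary points are added to a sample of size $n$. The error density has a symmetrized Polya tree prior with parameters $r_m\sim cm^p$, $p>1$, and the centre has a continuous positive prior density. The base density is symmetric and unimodal and satisfies a tail condition which holds in the Cauchy, Student, logistic and Laplace cases. The true density has finite relative entropy with respect to it. We show that consistency survives every such contamination if and only if $k_n=o(n^{p/(p+1)})$. When $k_n\sim\kappa n^{p/(p+1)}$, we determine, apart from boundary cases, the values to which the posterior can be made to converge. These form a bounded set if $\kappa<\kappa^*$ and the whole line if $\kappa>\kappa^*$, where $\kappa^*$ is explicit and depends only on $c$ and $p$. For $r_m=m^2$ the critical number of points is about $2.46\,n^{2/3}$. No nondecreasing sequence with $\sum r_m^{-1}<\infty$ protects against a positive fraction of bad points.

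*AMS subject classification:* Primary 62G20, 62F15; secondary 62G35.

*Key words:* Breakdown, contamination, Kullback-Leibler number, location parameter, Polya tree, posterior distribution, ties.

*Running head:* Breakdown of Polya tree posteriors.

## 1. Introduction

Diaconis and Freedman (1986a, b) found that the posterior for a centre of symmetry $\theta$ can be inconsistent when the error distribution has a symmetrized Dirichlet prior with Cauchy base measure. Ghosal, Ghosh and Ramamoorthi (1999) restored consistency, for a large class of true densities, by using a Polya tree whose parameters satisfy $\sum r_m^{-1/2}<\infty$. The Kullback-Leibler property behind their result is now known to hold when $\sum r_m^{-1}<\infty$ (Ghosal and van der Vaart, 2017, Chapter 7), which includes the choice $r_m=m^2$ of Lavine (1992). Their Remark 3.1 suggests that the parameters should also have a bearing on robustness. In this paper we ask how many bad observations are needed to undo their theorem.

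With a heavy-tailed base density one might expect the answer to be a fixed fraction of the sample. Parametric posteriors based on such densities reject outliers (Dawid, 1973; O'Hagan, 1979), and for a fixed sample size the Polya tree posterior is within a constant factor of the parametric one. Breakdown at a fixed sample size was defined by Donoho and Huber (1983) and extended to posteriors by Marusic, Avella Medina and Rush (2025). It does not detect what happens as this factor grows. We therefore take the worst contamination for each $n$ and then let $n\to\infty$, as Hooker and Vidyashankar (2014) do for posteriors based on disparities. The prior stays fixed, unlike in the brittleness results of Owhadi, Scovel and Sullivan (2015). We know of no earlier work which determines even the order of the tolerable contamination for a Polya tree.

Our main result, Theorem 5.1, may be described as follows.

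*Let $r_m\sim cm^p$ with $p>1$, and assume conditions (A1)–(A3) of Section 2. Let $J(t)$ be the Kullback-Leibler divergence of the true density from its symmetrization about $t$, and put*
$$\beta=\frac{p}{p+1}\,(1-2^{-1/p})^2\,\frac{\pi}{\sin(\pi/p)}\,c^{-1/p}. \tag{1.1}$$
*By adding $\kappa n^{p/(p+1)}$ points, the posterior can be made to converge to any $t$ with $J(t)<\beta\kappa^{1+1/p}$. No choice of that many points, even one made after seeing the sample, makes it converge to a $t$ with $J(t)>\beta\kappa^{1+1/p}$.*

Since the supremum of $J$ is always $\log2$, the number of points needed for complete breakdown does not depend, to first order, on the true density, the base density or the prior for $\theta$.

The harm is done by ties. A heap of $j$ equal observations adds a term of order $j^{1+1/p}$ to the log marginal likelihood. Symmetrization about the midpoint of two heaps merges them, and the gain outweighs the evidence in the genuine observations once $j^{1+1/p}$ is a large multiple of $n$. Midpoints of pairs of observations already have a special role under the symmetrized Dirichlet prior (Doss, 1984; Diaconis and Freedman, 1986b), and Fernández and Steel (1999) point out dangers of repeated values in parametric models. Most of our work goes into showing that no configuration does better, to first order, than two equal heaps.

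In Section 6 we consider faster growing parameters, such as the geometric sequences used by Barron, Schervish and Wasserman (1999) and Castillo (2017). All our results concern the full, untruncated tree.

## 2. Contaminated samples

Let $\mathcal F^s$ be the set of symmetric densities on $\mathbb R$. Given $(\theta,f)\in\mathbb R\times\mathcal F^s$, the observations are modelled as independent with density $f(x-\theta)$, and the prior is $\mu\times\mathbf P$. Here $\mathbf P$ is a symmetrized Polya tree with base density $\alpha$, as described in Sections 3 and 4. Write $K(f,g)=\int f\log(f/g)$. Without loss of generality the true centre is $0$. The following conditions are assumed throughout.

**(A1)** $\mu$ has a continuous, strictly positive density.

**(A2)** $\alpha$ is continuous, strictly positive, symmetric and nonincreasing on $[0,\infty)$. For some $a>0$, $\alpha(x+y)\ge a\,\alpha(x)\alpha(y)$ for all $x,y$.

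**(A3)** $X_1,X_2,\ldots$ are independent with density $f_0\in\mathcal F^s$, and $K(f_0,\alpha)<\infty$.

The Cauchy, Student, logistic and Laplace densities satisfy (A2). Put $D(\theta)=-\log(a\alpha(\theta))$. This function is nonnegative and subadditive, and it increases to infinity with $|\theta|$. By (A2) and the inequality $|\theta|\alpha(\theta)\le1$,
$$|\log\alpha(x+\theta)-\log\alpha(x)|\le D(\theta),\qquad |\theta|\le ae^{D(\theta)}. \tag{2.1}$$

Let $X=(X_1,\ldots,X_n)$ and let $y=(y_1,\ldots,y_k)$ be the added points. We write $\#y=k$. For a finite sequence $z$, let $q_\theta(z)=\int\prod f(z_i-\theta)\,d\mathbf P(f)$, and set
$$Z_n(\theta)=\frac{q_\theta(X)}{\prod f_0(X_i)},\qquad Z_n(\theta,y)=\frac{q_\theta(X,y)}{\prod f_0(X_i)\prod\alpha(y_j)}.$$
The marginal posterior $\Pi_n(\cdot\mid y)$ of $\theta$ given $(X,y)$ has $\mu$-density proportional to $Z_n(\theta,y)$. The letter $C$ denotes constants which do not depend on $n$, $\theta$ or $y$ and may change from line to line.

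**Definition 2.1.** The posterior is *consistent under $k_n$ additions* if, for every $\eta>0$,
$$\sup_{\#y\le k_n}\Pi_n(|\theta|>\eta\mid y)\to0\quad\text{almost surely}.$$

Let $f^*_\theta(x)=\{f_0(x+\theta)+f_0(x-\theta)\}/2$ and
$$J(\theta)=K(f_0(\cdot+\theta),f_\theta^*).$$
This is the Jensen-Shannon divergence between $f_0(\cdot+\theta)$ and $f_0(\cdot-\theta)$. That divergence is continuous in $L_1$, is at most $\log 2$, and tends to $\log2$ as the $L_1$ distance tends to 2. Thus $J$ is continuous on $[-\infty,\infty]$ with $J(\pm\infty)=\log2$. It vanishes only at $0$, because a density cannot be periodic. The decomposition in (5.4) of Ghosal, Ghosh and Ramamoorthi (1999) gives
$$K(f_0,\alpha(\cdot-\theta))=J(\theta)+K(f_\theta^*,\alpha), \tag{2.2}$$
and all the terms are finite by (2.1) and (A3).

The next lemma is a version of the argument of Schwartz (1965) with an explicit exponent.

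**Lemma 2.1.** *For every $\gamma\ge0$, almost surely, $\int_{\{J\ge\gamma\}}Z_n\,d\mu\le e^{-n\gamma+o(n)}$.*

**Proof.** Fix $\delta>0$ and $t\in[-\infty,\infty]$. There is a continuous $\rho:[-\infty,\infty]\to(0,2)$ such that $\rho-1$ is odd and
$$\int f_0(x)\log\rho(x-t)\,dx>J(t)-\delta .$$
For $t=\pm\infty$, take $\rho(\mp\infty)$ close to 2. For finite $t$, start from the odd function $f_0(\cdot+t)/f_t^*-1$, set to 0 where $f_t^*=0$. Multiply it by a constant slightly less than 1, and approximate the result almost everywhere by continuous odd functions with compact support and the same bound.

By the Glivenko-Cantelli theorem, $n^{-1}\sum\log\rho(X_i-\theta)$ converges uniformly in $\theta$ to its expectation, which is continuous on $[-\infty,\infty]$. Hence, eventually, $\prod\rho(X_i-\theta)\ge e^{n(J(t)-\delta)}$ on some fixed neighbourhood $U$ of $t$.

Now $\rho f$ is a density for every $f\in\mathcal F^s$. So $\int\prod\rho(X_i-\theta)Z_n(\theta)\,d\mu$ has expectation at most 1, and it is eventually at most $n^2$ by the Borel-Cantelli lemma. Therefore $\int_UZ_n\,d\mu\le n^2e^{-n(J(t)-\delta)}$ eventually. Cover the compact set $\{J\ge\gamma\}\subset[-\infty,\infty]$ by finitely many such neighbourhoods of its points, and let $\delta\downarrow0$. □

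## 3. Polya tree priors

The *cells of level $m$* are the intervals $[i2^{-m},(i+1)2^{-m})\subset[0,1)$. In a Polya tree, each cell of level $m-1$ divides its mass between its two halves according to an independent Beta$(r_m,r_m)$ variable. We always assume $\sum r_m^{-1}<\infty$, so that the random measure has a density $g$ (Kraft, 1964).

We take $g(w)$ to be the lower limit of $2^m$ times the mass of the level $m$ cell containing $w$. For each $w$, this sequence is a martingale with bounded moments of all orders. For $u=(u_1,\ldots,u_n)$, let $L(u)=\mathbf E\prod g(u_i)$. Conjugacy gives the predictive formula (Lavine, 1992)
$$\frac{L(u,w)}{L(u)}=\prod_{m\ge1}\frac{2(r_m+A_m(w))}{2r_m+A_{m-1}(w)}, \tag{3.1}$$
where $A_m(w)$ is the number of $u_i$ in the level $m$ cell containing $w$, and $A_0=n$.

Let
$$\psi(x)=\log\frac{2+2x}{2+x},\qquad x\ge0 .$$
This function is increasing and concave, and $0\le\psi(x)\le\min(\log2,x/2)$. In particular it is subadditive. For $v=(v_1,\ldots,v_k)$, let $B_\Delta$ be the number of $v_j$ in the cell $\Delta$, and define
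$$S(u)=\sup_w\sum_{m\ge1}\psi(A_m(w)/r_m),\qquad T(v)=\sum_{m\ge1}\ \sum_{\Delta\text{ of level }m}\ \sum_{i=0}^{B_\Delta-1}\psi(i/r_m).$$

**Lemma 3.1.** *Let $N=n+k+2$. With a constant $C$ depending only on the parameters of the tree, the following hold.*

(i) $T(v)-Ck\log N\le\log L(u,v)-\log L(u)\le T(v)+kS(u)$.

(ii) *If $\bar g$ is a positive density which is constant on the cells of level $s$, and $r_m\ge2$ for $m>s$, then*
$$\log L(u)\ge\sum_i\log\bar g(u_i)-C\log(n+2)\sum_{m\le s}2^mr_m-n\sum_{m>s}r_m^{-1}.$$

(iii) *If $r_m$ is nondecreasing and $v_1=\cdots=v_k$, then $L(v)$ does not depend on the common value, and*
$$L(u,v)\ge\Big\{N\binom{n+k}{k}\Big\}^{-C}L(u)L(v).$$

**Proof.** Let $r_*=\min r_m>0$.

(i) The $m$th factor in (3.1) equals
$$e^{\psi(A_m/r_m)}\,\frac{2r_m+A_m}{2r_m+A_{m-1}}.$$
The last fraction lies between $(2r_*+A_m)/(2r_*+A_{m-1})$ and 1. By telescoping, the product of these fractions lies between $2r_*/(2r_*+n)$ and 1.

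Now add $v_1,\ldots,v_k$ one at a time. When $v_j$ is added, the count at level $m$ is $A_m(v_j)+B_{mj}$, where $B_{mj}$ counts the earlier $v$'s in the same cell. We have
$$\psi(B_{mj}/r_m)\le\psi\big((A_m(v_j)+B_{mj})/r_m\big)\le\psi(B_{mj}/r_m)+\psi(A_m(v_j)/r_m).$$
Since $\sum_{j,m}\psi(B_{mj}/r_m)=T(v)$, (i) follows.

(ii) Write $(r)_j=r(r+1)\cdots(r+j-1)$. For $j\geq1$ we have $r/j\le(r)_j/j!\le e^{r(1+\log j)}$. Hence
$$(j+2)^{-Cr}\le (r)_j/j!\le(j+2)^{Cr},\qquad r\ge r_*,\ j\ge0. \tag{3.2}$$
If $Y\sim$ Beta$(r,r)$ and $i+j\le n$, it follows that for every $w\in[0,1]$,
$$\mathbf EY^i(1-Y)^j=\frac{(r)_i(r)_j}{(2r)_{i+j}}\ge(n+2)^{-Cr}\binom{i+j}{i}^{-1}\ge(n+2)^{-Cr}w^i(1-w)^j .$$
Apply this to every split up to level $s$, with $w$ the corresponding proportion for $\bar g$. At the remaining levels use Jensen's inequality, together with
$$\mathbf E\log(2Y)\ge-\log\mathbf E(2Y)^{-1}=-\log\frac{2r-1}{2r-2}\ge-\frac1r,\qquad r\ge2 .$$

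(iii) The first claim is clear from (3.1). Let $H(r,A)=(r+A)_k/(r)_k$, which is at least 1 and is nonincreasing in $r$. By (3.1),
$$\frac{L(u,v)}{L(u)L(v)}=\prod_{m\ge1}\frac{H(r_m,A_m)}{H(2r_m,A_{m-1})}\ge\frac1{H(2r_1,n)},$$
because $H(r_m,A_m)\ge H(2r_{m+1},A_m)$. Finally, $H(r,n)=(r)_{n+k}/\{(r)_n(r)_k\}$, and (3.2) applies. □

## 4. Symmetrization

Let $G(x)=\int_{-|x|}^{|x|}\alpha$. Both methods of symmetrization in Ghosal, Ghosh and Ramamoorthi (1999) produce a random density of the form $f(x)=\alpha(x)g(G(x))$.

*Method 1.* A Polya tree density on $\mathbb R$ with base $\alpha$ is averaged with its reflection. We number the split at the origin as level 0. Then $g=Wg_1+(1-W)g_2$, where $W\sim$ Beta$(r_0,r_0)$, the densities $g_1,g_2$ are as in Section 3, and the three are independent.

*Method 2.* A Polya tree density on $\mathbb R^+$ with base $2\alpha$ is reflected. Then $g$ is as in Section 3.

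The numbering in Method 1 does not affect our growth hypotheses. In either case we write $L(u)=\mathbf E\prod g(u_i)$, so that
$$q_\theta(z)=L\big(G(z_1-\theta),G(z_2-\theta),\ldots\big)\prod\alpha(z_i-\theta). \tag{4.1}$$
All the results below hold for both methods.

**Lemma 4.1.** *Lemma 3.1 remains true under Method 1.*

**Proof.** Let $L_0$ refer to a single tree, and put $\omega(i,j)=\mathbf EW^i(1-W)^j$. Then
$$L(u)=\sum_{I\subset\{1,\ldots,n\}}\omega(|I|,|I^c|)L_0(u_I)L_0(u_{I^c}).$$
The weights add up to 1, which gives (ii).

Expand $L(u,v)$ in the same way. Dividing $v$ into two parts does not increase the total of $T$, and deleting points from $u$ does not increase $S$. Summing over the divisions of $v$ gives the upper bound in (i).

For the lower bounds in (i) and (iii), keep only the terms which assign all of $v$ to $g_1$. For $i+j=n$, (3.2) gives
$$\frac{\omega(i+k,j)}{\omega(i,j)}\ge\frac{(r_0)_k}{(2r_0+n)_k}\ge N^{-C}\binom{n+k}{k}^{-1}.$$
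For (i), use $\binom{n+k}k\le N^k$. For (iii), note that $L(v)\le L_0(v)$ by the convexity of $x^k$. □

**Remark 4.1.** Samples with ties have probability zero under the model, so the version of the posterior matters. Formula (4.1) gives the unique version which is continuous in the data in total variation. Indeed, for a fixed sample size, the logarithm of the level $m$ factor in (3.1) is $O(r_m^{-1})$ uniformly in the data. Thus $L$ is bounded away from zero and infinity, and is continuous wherever no coordinate is a dyadic rational. For given data this excludes only countably many $\theta$, and dominated convergence applies. In particular, the tied points used below can be replaced by sufficiently close distinct points.

**Remark 4.2.** The tail condition in (A2) cannot simply be dropped. By Remark 4.1, for a fixed sample size the posterior is within a constant factor of the parametric posterior for the model $\alpha(x-\theta)$. If $\alpha$ is normal, a single added point can therefore carry it to infinity.

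**Lemma 4.2.** *For each $t\in\mathbb R$, almost surely, $\inf_{|\theta-t|\le1/n}Z_n(\theta)\ge e^{-nJ(t)-o(n)}$.*

**Proof.** The density $g_t$ of $G(X_1-t)$ satisfies $\int g_t\log g_t=K(f_t^*,\alpha)<\infty$. Fix $\delta>0$. Average $g_t$ over the cells of a high level $s$ and mix in a little of the uniform density. This gives a positive step density $\bar g$ with $\int g_t\log\bar g>K(f_t^*,\alpha)-\delta$. We may also suppose that $\sum_{m>s}r_m^{-1}<\min(\delta,1/2)$. By Lemma 3.1(ii),
$$\frac{\log Z_n(\theta)}n\ge\frac1n\sum\log\frac{\alpha(X_i)}{f_0(X_i)}+\frac1n\sum\log\frac{\alpha(X_i-\theta)\bar g(G(X_i-\theta))}{\alpha(X_i)}-\delta-o(1).$$
The function of $(x,\theta)$ in the second sum is bounded for $|\theta-t|\le1$. It is continuous at $(x,t)$ for all but finitely many $x$. By the strong law and the weak convergence of the empirical distribution, the right side converges, uniformly over $|\theta-t|\le1/n$, to
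$$-K(f_0,\alpha(\cdot-t))+\int g_t\log\bar g-\delta.$$
By (2.2) this exceeds $-J(t)-2\delta$. □

## 5. Breakdown in the location problem

**Theorem 5.1.** *Assume (A1)–(A3) and $r_m\sim cm^p$, where $c>0$ and $p>1$. Let $k_n\sim\kappa n^{p/(p+1)}$ with $0<\kappa<\infty$, and put $\gamma=\beta\kappa^{1+1/p}$, with $\beta$ as in (1.1).*

(a) *Let $J(t)<\gamma$, and define $d>0$ by $G(d)=1/3$. If $y$ consists of $\lfloor k_n/2\rfloor$ copies of each of $t-d$ and $t+d$, then $\Pi_n(\cdot\mid y)$ converges weakly to the point mass at $t$ almost surely.*

(b) *For every $\gamma'>\gamma$, almost surely,*
$$\sup_{\#y\le k_n}\Pi_n(J(\theta)\ge\gamma'\mid y)\to0 .$$

**Corollary 5.1.** *Assume (A1)–(A3) and $r_m\sim cm^p$, $p>1$. The posterior is consistent under $k_n$ additions if and only if $k_n=o(n^{p/(p+1)})$. Further, let $k_n\sim\kappa n^{p/(p+1)}$ and*
$$\kappa^*=(\beta^{-1}\log2)^{p/(p+1)}.$$
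*If $\kappa<\kappa^*$, there is an $R<\infty$ such that $\sup_{\#y\le k_n}\Pi_n(|\theta|>R\mid y)\to0$ almost surely. If $\kappa>\kappa^*$, the posterior can be made to converge to any prescribed real number.*

**Proof.** If $k_n=o(n^{p/(p+1)})$, apply (b) with arbitrarily small $\kappa$, and recall that $\inf_{|\theta|>\eta}J(\theta)>0$. Otherwise (a) applies along a subsequence, with a small $\kappa$ and some $t\ne0$. The remaining claims follow from $J\le J(\pm\infty)=\log2$. □

**Remark 5.1.** For $r_m=cm^2$ we get $\beta=\pi(3-2\sqrt2)/(3\sqrt c)$ and $\kappa^*\approx2.46\,c^{1/3}$. The theorem does not decide the boundary case $J(t)=\gamma$.

For the rest of this section the hypotheses of Theorem 5.1 are in force. Put $M_n=n^{1/(p+1)}$, so that $k_n\sim\kappa M_n^p$ and $k_nM_n\sim\kappa n$. Write
$$T_\theta(y)=T\big(G(y_1-\theta),\ldots,G(y_k-\theta)\big).$$
From $\int_0^\infty\log(1+s^{-p})\,ds=\pi/\sin(\pi/p)$ we obtain
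$$I_p:=\int_0^\infty\psi(s^{-p})\,ds=(1-2^{-1/p})\frac{\pi}{\sin(\pi/p)} .$$
Comparison of sum and integral gives
$$\sum_m\psi(x/r_m)\sim I_p(x/c)^{1/p},\qquad x\to\infty. \tag{5.1}$$
Hence the value $\Lambda(j)$ of $T$ at $j$ equal points satisfies
$$\Lambda(j)\sim\frac p{p+1}I_p\,c^{-1/p}j^{1+1/p},\qquad \Lambda(2j)-2\Lambda(j)\sim\beta(2j)^{1+1/p}. \tag{5.2}$$

We shall use three bounds which hold uniformly over $\#y\le k_n$. By (5.1), $0\le T_\theta(y)\le Cn$. Each level contributes at most $k_n\log2$ to $T_\theta(y)$. The levels above $\sqrt n$ together contribute at most
$$k_n^2\sum_{m>\sqrt n}r_m^{-1}=o(n). \tag{5.3}$$

The first lemma separates the added points from the genuine ones.

**Lemma 5.1.** *Almost surely, uniformly in $\theta\in\mathbb R$ and $\#y\le k_n$,*
$$|\log Z_n(\theta,y)-\log Z_n(\theta)-T_\theta(y)|\le2k_nD(\theta)+o(n).$$

**Proof.** Let $u_i=G(X_i-\theta)$. By Lemma 3.1(i), (2.1) and (4.1), it suffices to show that $S(u)\le D(\theta)+o(M_n)$ uniformly in $\theta$. Fix $\eta>0$. The levels with $m\log2<D(\theta)+\eta M_n$ contribute at most $D(\theta)+\eta M_n$ to $S(u)$.

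For a cell $\Delta$ of any other level $m$, the set $E=\{x:G(x-\theta)\in\Delta\}$ is a union of two intervals, and $\int_E\alpha\le e^{D(\theta)}2^{-m}\le e^{-\eta M_n}$. By (A3),
$$\int_Ef_0\le e^{-\eta M_n/2}+P\{\log(f_0/\alpha)(X_1)>\eta M_n/2\}=o(1/M_n).$$
By the Dvoretzky-Kiefer-Wolfowitz inequality and the Borel-Cantelli lemma, eventually every such $E$ contains at most $n\int_Ef_0+4\sqrt{n\log n}$ of the $X_i$. This is $o(M_n^p)$ because $p>1$. By (5.1) these levels contribute $o(M_n)$. Let $\eta\downarrow0$. □

**Lemma 5.2.** *For every $\delta>0$, almost surely, $\sup_{\#y\le k_n}\Pi_n(D(\theta)>\delta M_n\mid y)\to0$.*

**Proof.** By Lemmas 4.2 and 5.1, $\int Z_n(\theta,y)\,d\mu\ge e^{-o(n)}$ uniformly in $y$. If $D(\theta)>\delta M_n$, then $n\le M_n^pD(\theta)/\delta$. So Lemma 5.1 bounds the supremum, eventually, by
$$\int_{\{D>\delta M_n\}}\exp\{CM_n^pD(\theta)\}Z_n(\theta)\,d\mu . \tag{5.4}$$

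Choose $R$ with $P(|X_1|\le R)>1/2$. Let $E_n$ be the event that at least $n/2$ of the $X_i$ lie in $[-R,R]$. Almost surely it occurs for all large $n$.

Fix $\theta$ in the range of integration, and put $s=\lfloor D(\theta)\rfloor$ and $j=\lceil n/4\rceil$. The image of $[-R,R]$ under $G(\cdot-\theta)$ is an interval of length at most $Ce^{-D(\theta)}$, which is less than $2^{-s}$ for large $n$. On $E_n$, therefore, some cell of level $s$ contains $j$ of the points $G(X_i-\theta)$.

The expectation of $1_{E_n}Z_n(\theta)$ is at most the probability of $E_n$ under the density $q_\theta$. Take a union bound over the cell and the $j$ indices, and use the convexity of $x^j$ under Method 1. This bounds the probability by
$$2^{s+n}\prod_{m\le s}\frac{(r_m)_j}{(2r_m)_j}\le2^{s+n}\exp\Big\{-\sum_{m\le s}\sum_{i=0}^{j-1}\frac{r_m}{2r_m+i}\Big\}.$$
For $s/2<m\le s$ we have $r_m\ge r:=c_1M_n^p$, where $c_1>0$ depends on $\delta$. The inner sum is then at least $r\log(1+j/(2r))$, and $j/r$ is of order $M_n$. Thus, for some $c_2>0$ and all large $n$, the expectation is at most $\exp\{-c_2M_n^pD(\theta)\log n\}$.

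It follows that $1_{E_n}$ times (5.4) has expectation at most $e^{-n}$ for large $n$. The Borel-Cantelli lemma completes the proof. □

The last lemma is deterministic. It says that the advantage which $y$ can give to a false centre is at most that obtained by merging two equal heaps. It is proved in the appendix.

**Lemma 5.3.** *Fix $\delta>0$. For all large $n$ and every $y$ with $\#y\le k_n$, there is a set $V\subset[0,1/n]$ of Lebesgue measure at least $1/(2n)$ such that*
$$T_\theta(y)\le T_{\theta'}(y)+(\gamma+7\kappa\delta)n+o(n)$$
*whenever $\theta'\in V$ and $D(\theta)\le\delta M_n$. The remainder is uniform in $y$, $\theta$ and $\theta'$.*

**Proof of Theorem 5.1.** By Lemma 5.2, we may ignore the set $\{D>\delta M_n\}$ for any fixed $\delta>0$.

(a) Let $j=\lfloor k_n/2\rfloor$. If $|\theta-t|\le3^{-\sqrt n}$, both numbers $G(t\pm d-\theta)$ are within $2\alpha(0)3^{-\sqrt n}$ of $1/3$. The point $1/3$ is at distance $2^{-m}/3$ from $2^{-m}\mathbb Z$. So, for large $n$, the two numbers share a cell at every level $m\le\sqrt n$, and $T_\theta(y)\ge\Lambda(2j)-o(n)$ by (5.3). Lemmas 4.2 and 5.1 and (A1) give
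$$\int Z_n(\theta,y)\,d\mu\ge\exp\{\Lambda(2j)-nJ(t)-o(n)\}. \tag{5.5}$$

Now let $|\theta-t|>\eta$. The numbers $|t\pm d-\theta|$ differ by at least $2\min(d,\eta)$, and both are at most $|\theta|+|t|+d$. Their images under $G$ thus differ by at least $e^{-D(\theta)-C}$, and share a cell at no more than $(D(\theta)+C)/\log2$ levels. Hence
$$T_\theta(y)\le2\Lambda(j)+k_n(D(\theta)+C).$$
By Lemmas 2.1 and 5.1, the integral of $Z_n(\theta,y)$ over $\{|\theta-t|>\eta,\ D\le\delta M_n\}$ is at most $\exp\{2\Lambda(j)+3\kappa\delta n+o(n)\}$. By (5.2), the ratio of this bound to the right side of (5.5) is
$$\exp\{-n(\gamma-J(t)-3\kappa\delta)+o(n)\},$$
which tends to zero if $\delta$ is small.

(b) Let $T^*(y)=\sup\{T_\theta(y):D(\theta)\le\delta M_n\}$. By Lemmas 2.1 and 5.1,
$$\int_{\{J\ge\gamma',\,D\le\delta M_n\}}Z_n(\theta,y)\,d\mu\le\exp\{T^*(y)-n\gamma'+2\kappa\delta n+o(n)\}.$$
By Lemma 4.2 with $t=0$ and Lemmas 5.1 and 5.3,
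$$\int_VZ_n(\theta,y)\,d\mu\ge\exp\{T^*(y)-(\gamma+7\kappa\delta)n-o(n)\}.$$
Both bounds are uniform in $y$. Choose $\delta$ with $9\kappa\delta<\gamma'-\gamma$. □

**Remark 5.2.** The contamination may itself be symmetric about the true centre. With $j=\lfloor k_n/4\rfloor$, put $2j$ points at $0$ and $j$ points at each of $\pm2d$. As in the proof of (a), $T_\theta(y)\ge\Lambda(3j)+\Lambda(j)-o(n)$ for $|\theta-d|\le3^{-\sqrt n}$. Outside fixed neighbourhoods of $\pm d$, we have $T_\theta(y)\le2\Lambda(2j)+k_n(D(\theta)+C)$. Since $3^{1+1/p}+1>2\cdot2^{1+1/p}$, the same argument shows that the posterior concentrates near $\{-d,d\}$ when $\kappa$ is large. Thus the trimodal pattern of Diaconis and Freedman misleads the Polya tree as well, even when it involves a vanishing fraction of the data.

## 6. Faster growing parameters

The exponent $p/(p+1)$ tends to 1 as $p\to\infty$. Nevertheless, faster growth does not give a positive breakdown point, because a single heap then attracts the posterior.

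**Theorem 6.1.** *Assume (A1)–(A3), and let $r_m$ be nondecreasing with $\sum r_m^{-1}<\infty$. For every $\varepsilon>0$ there is an $R<\infty$ with the following property. For any $z\in\mathbb R$, if $y$ consists of $\lfloor\varepsilon n\rfloor$ copies of $z$, then $\Pi_n(|\theta-z|\ge R\mid y)\to0$ almost surely.*

**Proof.** First let $y$ consist of $k$ copies of $z$, where $k$ and $z$ are nonrandom and may depend on $n$. By Lemma 3.1(iii), $q_\theta(y)$ is proportional to $\alpha(z-\theta)^k$. Also, the conditional density $\tilde q_\theta(x)=q_\theta(x,y)/q_\theta(y)$ is at least $\{N\binom{n+k}k\}^{-C}q_\theta(x)$.

As in Lemma 2.1, $\int\tilde q_\theta(X)\,d\mu\le n^2\prod f_0(X_i)$ eventually. So, almost surely, for all large $n$ and all $R>0$,
$$\Pi_n(|\theta-z|\ge R\mid y)\le\Big(\frac{\alpha(R)}{\alpha(1)}\Big)^k\,\frac{n^2\{N\binom{n+k}k\}^{C}}{\int_{|\theta-z|\le1}Z_n\,d\mu}. \tag{6.1}$$
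For fixed $z$, Lemma 4.2 shows that the integral is at least $2^{-n}e^{-o(n)}$. With $k=\lfloor\varepsilon n\rfloor$, the last fraction is eventually at most $e^{C'n}$, where $C'$ does not depend on $z$. Choose $R$ with $\varepsilon\log(\alpha(1)/\alpha(R))>C'$. □

For geometric sequences the critical order is $n/\log n$, provided that the tails of $\mu$ are not too light and those of $\alpha$ are not too heavy.

**Theorem 6.2.** *Assume (A1)–(A3) and $r_m=cb^m$, where $c>0$ and $b>1$.*

(a) *If $k_n=o(n/\log n)$, the posterior is consistent under $k_n$ additions.*

(b) *Suppose also that $\int\alpha^\tau<\infty$ for some $\tau\in(0,1)$, and that the density of $\mu$ is bounded below by a positive multiple of a power of $\alpha$. Then there are $\kappa<\infty$ and $z_n\to\infty$ such that, if $y$ consists of $\lfloor\kappa n/\log n\rfloor$ copies of $z_n$, then $\Pi_n(\theta\le R\mid y)\to0$ almost surely for every $R$.*

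**Proof.** (a) Here $\sum_m\psi(x/r_m)\le C\log(x+2)$. Lemma 3.1(i) therefore gives $L(u)\le n^{Cn}$ for $n\ge2$ points, and also
$$|\log Z_n(\theta,y)-\log Z_n(\theta)|\le k_nD(\theta)+o(n).$$
By Lemma 4.2, $\int Z_n(\theta,y)\,d\mu\ge e^{-o(n)}$ uniformly in $y$. For any fixed $Q$, Lemma 2.1 now shows that the posterior probability of $\{|\theta|>\eta,\ D\le Q\log n\}$ tends to zero uniformly.

Eventually, three quarters of the $X_i$ lie in a fixed bounded interval. The ratio $\alpha(X_i-\theta)/\alpha(X_i)$ is at most $Ce^{-D(\theta)}$ for these and at most $e^{D(\theta)}$ for the others. Hence $Z_n(\theta)\le n^{Cn}e^{-nD(\theta)/2}$ for all $\theta$. If $Q$ is large, it follows that eventually $Z_n(\theta,y)\le e^{-n}$ on $\{D>Q\log n\}$. This proves (a).

(b) Put
$$s=\Big\lfloor\frac{\log n}{2\log(2b)}\Big\rfloor,\qquad\lambda=\frac{(1-\tau)\log2}{2\log(2b)},$$
and for large $n$ choose $z_n>0$ with $D(z_n)=\lambda\log n$. Fix $\theta$ with $|\theta-z_n|\le1$. The inverse image under $G(\cdot-\theta)$ of a cell $\Delta$ of level $s$ consists of two intervals of equal length. Let $w_\Delta$ be the supremum of $\alpha(x)/\alpha(x-\theta)$ over them.

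If this length is at most 1, the ratio varies by a factor at most $e^{2D(1)}$ on each interval. Such cells contribute at most $2e^{2D(1)}$ in all to $\sum2^{-s}w_\Delta$. On the longer intervals, $\alpha(x-\theta)\le e^{D(1)}2^{-s}$. The corresponding cells thus have total length at most $C2^{-s(1-\tau)}\le Cn^{-\lambda}$, while $w_\Delta\le e^{D(\theta)}\le Cn^\lambda$. Hence $\sum2^{-s}w_\Delta\le C$.

Normalizing the $w_\Delta$, we get a step density $\bar g$ with $\alpha(x-\theta)\bar g(G(x-\theta))\ge\alpha(x)/C$ for all $x$. Since $\sum_{m\le s}2^mr_m=O(\sqrt n)$, Lemma 3.1(ii), (A3) and the condition on $\mu$ give, eventually,
$$\int_{|\theta-z_n|\le1}Z_n\,d\mu\ge e^{-C_0n},$$
where $C_0$ does not depend on $\kappa$. Now apply (6.1) with $z_n-R$ in place of $R$. As $\alpha(z_n-R)\le Cn^{-\lambda}$ and $\binom{n+k}k=e^{o(n)}$, the bound is at most $\exp\{-(\kappa\lambda-C_0)n+o(n)\}$. Take $\kappa>C_0/\lambda$. □

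## Appendix

**Proof of Lemma 5.3.** Put $h=e^{-\delta M_n}$, and let $l$ be the least integer with $2^{-l}\le h^7$. By (2.1), $D(\theta)\le\delta M_n$ implies $e^{D(\theta)}\le1/h$ and $|\theta|\le a/h$.

*Step 1. Choice of $V$.* Let $V$ be the set of $\theta'\in[0,1/n]$ such that
$$\operatorname{dist}\big(G(y_j-\theta'),2^{-m}\mathbb Z\big)>h^52^{-m} \tag{A.1}$$
for all $j$ and all $1\le m\le\sqrt n$ with $\alpha(y_j)\ge h^42^{-m}$.

Fix such a pair $(j,m)$. The map $\theta'\mapsto G(y_j-\theta')$ has at most two monotone pieces. On each, its derivative lies between $\alpha(y_j)/C$ and $C\alpha(y_j)$ in absolute value. It therefore comes within $h^52^{-m}$ of at most $C(2^m\alpha(y_j)+1)$ grid points, and (A.1) fails on a set of measure at most
$$C(2^m\alpha(y_j)+1)\frac{h^52^{-m}}{\alpha(y_j)}\le Ch .$$
The union over all pairs has measure at most $Ck_n\sqrt n\,h$, which is less than $1/(2n)$ for large $n$.

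*Step 2. A cell breaks into at most two parts.* Let $\theta'\in V$, $D(\theta)\le\delta M_n$ and $1\le m\le\sqrt n$, and let $\Delta$ be a cell of level $m+l$. We claim that, for large $n$, the points $G(y_j-\theta')$ for which $G(y_j-\theta)\in\Delta$ occupy at most two cells of level $m$.

The set $\{x:G(x-\theta)\in\Delta\}$ is the union of two intervals $I^+$ and $I^-$, which are mirror images about $\theta$. Since $\alpha(x-\theta')\le Ch^{-1}\alpha(x-\theta)$, the oscillation of $G(\cdot-\theta')$ on each is at most
$$Ch^{-1}2^{-m-l}<h^52^{-m}.$$
If every $y_j\in I^+\cup I^-$ has $\alpha(y_j)\ge h^42^{-m}$, then by (A.1) the points from each interval fall in a single cell. The claim follows in this case.

Otherwise, some $y_j$ in one of the intervals has $\alpha(y_j)<h^42^{-m}$. Its mirror image $2\theta-y_j$ lies in the other. The numbers $y_j-\theta'$ and $y_j-2\theta+\theta'$ are within $2|\theta|+1\le C/h$ of $y_j$, and between them $\alpha\le Ch^{-2}\alpha(y_j)$ by (2.1). As $G$ is even,
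$$|G(y_j-\theta')-G(2\theta-y_j-\theta')|\le Ch^{-3}\alpha(y_j)\le Ch2^{-m}.$$
The whole image of $I^+\cup I^-$ under $G(\cdot-\theta')$ thus has diameter less than $2^{-m}$, and it meets at most two cells. This proves the claim.

*Step 3. Convexity.* Let
$$\Psi_m(x)=\int_0^x\psi\big(s/(cm^p)\big)\,ds.$$
In the definition of $T$ we may replace $\sum_{i<B_\Delta}\psi(i/r_m)$ by $\Psi_m(B_\Delta)$, with a total error which is $o(n)$ uniformly. To see this, note first that passing from the sum to the integral costs at most $B_\Delta/(2r_m)$ for each cell, and so $O(k_n)$ in all. Next, $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\ge1$. Replacing $r_m$ by $cm^p$ therefore changes the levels beyond a large fixed $m_0$ by a factor arbitrarily close to 1. These levels contribute $O(n)$, and the first $m_0$ levels contribute $O(k_n)$.

The function $\Psi_m$ is convex and vanishes at 0, so it is superadditive. It also decreases with $m$. Let $B_\Delta$ denote the cell counts of the points $G(y_j-\theta)$. By Step 2, each cell $\Delta$ of level $m+l$ divides its points among at most two of the level $m$ cells for $\theta'$. By superadditivity and then convexity, level $m$ contributes to $T_{\theta'}(y)$ at least
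$$\sum_{\Delta\text{ of level }m+l}2\Psi_m(B_\Delta/2)\ge\sum_{\Delta\text{ of level }m+l}2\Psi_{m+l}(B_\Delta/2).$$
The first $l$ levels contribute at most $k_nl\log2=7\kappa\delta n+o(n)$ to $T_\theta(y)$. Using (5.3) for the levels above $l+\sqrt n$, we obtain
$$T_\theta(y)-T_{\theta'}(y)\le7\kappa\delta n+o(n)+\sum_{m\ge1}\sum_{\Delta\text{ of level }m}\{\Psi_m(B_\Delta)-2\Psi_m(B_\Delta/2)\}. \tag{A.2}$$
The sum could be extended to all levels because its terms are nonnegative.

*Step 4. The extremal configuration.* Define
$$\varphi(x)=\int_0^1\{\psi(wx^{-p})-\psi(wx^{-p}/2)\}\,dw,\qquad x>0 .$$
Then $\Psi_m(B)-2\Psi_m(B/2)=B\varphi(m(c/B)^{1/p})$ for $B>0$. The function $\varphi$ is continuous, $0\le\varphi(x)\le\min(\log2,x^{-p})$, and
$$\int_0^\infty\varphi=\frac p{p+1}(1-2^{-1/p})I_p=c^{1/p}\beta .$$

Let $B_m(j)$ be the count of the level $m$ cell containing $G(y_j-\theta)$, and put $x_{mj}=m(c/B_m(j))^{1/p}$. The double sum in (A.2) equals $\sum_j\sum_m\varphi(x_{mj})$. Because the cells are nested, $k_n\ge B_m(j)\ge B_{m+1}(j)\ge1$. It follows that
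$$x_{m+1,j}-x_{mj}\ge\sigma_n:=(c/k_n)^{1/p}.$$
Thus, for each $j$, every interval $(i\sigma_n,(i+1)\sigma_n]$ contains at most one of the $x_{mj}$. So $\sum_m\varphi(x_{mj})$ is at most $\sigma_n^{-1}$ times the upper Riemann sum of $\varphi$ with mesh $\sigma_n$. By the continuity of $\varphi$ and the bound on it, these Riemann sums converge to $\int\varphi$. The double sum in (A.2) is therefore at most
$$k_n\sigma_n^{-1}\{c^{1/p}\beta+o(1)\}=\{\beta+o(1)\}k_n^{1+1/p}=\gamma n+o(n),$$
which completes the proof. □
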